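# A Short Proof of Corrected Reward Bounds for Adversarially Curated Self-Consuming Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model retrained on its own curated outputs is steered by its curators, some of whom may be malicious. The main theoretical result of Wei and Zhang (2025) bounds the one-round change in expected reward, from both sides, by a variance term plus a covariance term. That result is false as stated, so it cannot be proved at its printed strength. We prove a corrected version under the same hypotheses. The proof takes a few lines and consists of applying the Price equation to the batch of candidates. The corrected bounds contain one extra term, whose coefficient is optimal. This term vanishes when the benign and malicious rewards are oppositely ordered, and these are exactly the reward pairs for which the published bounds hold for every model and every malicious fraction. We also show that positive covariance alone does not prevent convergence to the minimum reward, and give a condition that guarantees convergence to the maximum.

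## 1. Introduction

Training generative models on the outputs of their predecessors can cause collapse or instability (Alemohammad et al., 2024; Bertrand et al., 2024). The outcome changes when users choose which outputs are kept. Ferbach et al. (2024) proved that each round of such curation raises the expected reward by at least a multiple of its variance. Wei and Zhang (2025) added malicious users who follow a second reward. Their main result, Lemma 3.3, asserts upper and lower bounds in which these users contribute a multiple of the covariance between the two rewards.

However, both inequalities of that lemma can fail, and no change to the coefficient of the covariance repairs them. This paper therefore proves a corrected statement and shows that the correction is necessary.

The proof rests on one observation. If an item is drawn from a finite list with probability proportional to a weight $g$, the mean of a quantity $f$ moves by

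$$\frac{\overline{fg}}{\bar g}-\bar f=\frac{\overline{fg}-\bar f\,\bar g}{\bar g},$$

where bars denote averages over the list. This is the selection identity of Price (1970). For a batch of independent candidates, the numerator is a sample covariance, and the denominator lies between the extreme values of $g$. The bounds follow at once. Appendix A describes the related literature.

The paper makes three contributions:

- Theorem 3.2 gives two-sided bounds for all bounded rewards, batch sizes and malicious fractions. Its proof, in Appendix B.1, is self-contained.
- Corollaries 3.3 and 3.4 give the long-run consequences, without and with real data.
- Section 4 refutes the published bounds, characterizes the reward pairs for which they always hold, and shows that the correction is sharp.

## 2. Problem Formulation

We use the model of Wei and Zhang (2025). Let $p_{\rm data}$ be the real data density on $\mathbb R^d$ and $p_t$ the model density at round $t$, with associated probability $\mathbb P_t$. Benign users have reward $r$ and malicious users have reward $\tilde r_t$. Write

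$$f=e^{r},\qquad w=e^{\tilde r_t}.$$

As in their paper, "expected reward" means $\mathbb E_{p_t}[f]$.

**Curation.** Candidates $x_1,\dots,x_K$ are drawn independently from $p_t$. The user is malicious with probability $\phi_t\in(0,1)$, and keeps $\hat x=x_k$ with overall probability

$$(1-\phi_t)\frac{f(x_k)}{\sum_j f(x_j)}+\phi_t\frac{w(x_k)}{\sum_j w(x_j)}. \tag{1}$$

For functions $g,g'$, the batch mean and batch covariance are

$$\bar g=\frac1K\sum_{k=1}^K g(x_k),\qquad \hat C(g,g')=\overline{gg'}-\bar g\,\overline{g'}.$$

**Retraining.** The next model is fitted by maximum likelihood to real and curated data in the proportion $1:\lambda$. As in the proofs of Wei and Zhang, the model class is unrestricted, so the fit is exact:

$$p_{t+1}=(1-\beta)\,p_{\rm data}+\beta\,\mathrm{Law}(\hat x),\qquad \beta=\frac{\lambda}{1+\lambda}. \tag{2}$$

Purely synthetic retraining is the case $\beta=1$.

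**Objective.** We want to bound the gain from curation,

$$G_t=\mathbb E[f(\hat x)]-\mathbb E_{p_t}[f].$$

When $\beta=1$, this is $\mathbb E_{p_{t+1}}[e^r]-\mathbb E_{p_t}[e^r]$.

## 3. Reward bounds under adversarial curation

We treat purely synthetic retraining first and then add real data. The proofs are collected in Appendix B.

**Retraining on curated data alone.** The only hypothesis is boundedness, as in Assumption 3.2 of Wei and Zhang.

**Assumption 3.1.** There are finite positive constants, possibly depending on $t$, such that $f_{\min}\le f\le f_{\max}$ and $w_{\min}\le w\le w_{\max}$ hold $p_t$-almost surely.

In their notation, $f_{\min}=e^{r_{t,\min}}$, $w_{\min}=e^{\tilde r_{t,\min}}$, and likewise for the maxima. Put

$$c=\frac{K-1}{K},\qquad V=\operatorname{Var}_{p_t}[f],\qquad C=\operatorname{Cov}_{p_t}[f,w],$$

and

$$L_t=(1-\phi_t)\frac{cV}{f_{\max}}+\phi_t\frac{cC}{w_{\min}},\qquad U_t=(1-\phi_t)\frac{cV}{f_{\min}}+\phi_t\frac{cC}{w_{\max}}.$$

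Their Lemma 3.3 claims that Assumption 3.1 implies

$$L_t\le G_t\le U_t. \tag{WZ}$$

Call the rewards *oppositely ordered* if $(f(x)-f(y))(w(x)-w(y))\le0$ almost surely for independent $x,y\sim p_t$. Call them *similarly ordered* if this product is almost surely nonnegative. For example, $\tilde r_t$ may be any nonincreasing, respectively nondecreasing, function of $r$. Write $z_+=\max\{z,0\}$.

**Theorem 3.2.** *Under Assumption 3.1, for every $K\ge1$,*

$$L_t-R_t\le G_t\le U_t+R_t,\qquad R_t=\phi_t\Big(\frac1{w_{\min}}-\frac1{w_{\max}}\Big)\,\mathbb E\big[\hat C(f,w)_+\big]. \tag{3}$$

*Moreover:*

1. *If the rewards are oppositely ordered, then $R_t=0$, so (WZ) holds as printed.*
2. *If they are similarly ordered, then (3) is (WZ) with $w_{\min}$ and $w_{\max}$ interchanged.*
3. *In all cases, $\mathbb E[\hat C(f,w)_+]\le\frac c2\big(C+\sqrt{V\operatorname{Var}_{p_t}[w]}\big)$.*

Part 3 turns (3) into bounds that involve only second moments and the extreme rewards. For $\tilde r_t=r$, part 2 gives $G_t\ge cV/f_{\max}$, the inequality in Lemma 2.2 of Ferbach et al. (2024).

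The theorem confirms the **vulnerability** described by Wei and Zhang: an oppositely ordered adversary lowers the expected reward whenever $U_t<0$. Their **robustness** conclusion holds once nonnegative covariance is strengthened to similar ordering.

**Corollary 3.3.** *Let $\beta=1$, $K\ge2$ and $\sum_t(1-\phi_t)=\infty$. Suppose that at every round Assumption 3.1 holds and the rewards are similarly ordered. Then $\mathbb E_{p_t}[e^r]$ is nondecreasing and converges to the essential supremum of $e^r$ under $p_0$.*

**Retraining with real data.** Real data discounts the gains of earlier rounds geometrically.

**Corollary 3.4.** *Let $p_0=p_{\rm data}$, let $p_t$ follow (2), and let Assumption 3.1 hold at every round. Then*

$$\sum_{i=0}^t\beta^{t+1-i}(L_i-R_i)\;\le\;\mathbb E_{p_{t+1}}[e^r]-\mathbb E_{p_{\rm data}}[e^r]\;\le\;\sum_{i=0}^t\beta^{t+1-i}(U_i+R_i).$$

This replaces Lemma 3.4 of Wei and Zhang, which bounds the middle expression below by a multiple of an unnormalized covariance. That bound also fails in general. For nonconstant $r$ and $\tilde r_i=r+s$, it grows like $e^s$, although the loop does not depend on the constant $s$.

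## 4. Limits of the uncorrected bounds

In every explicit example of this paper, the constants of Assumption 3.1 are the exact extremes of the rewards and are attained with positive probability.

### 4.1 Counterexamples

**Example 4.1.** Let $K=2$ and $\phi_t=\frac12$. Take three regions of mass $\frac13$, on which $f=(9,8,9)$ and $w=(1,2,3)$. Then $V=\frac29$ and $C=0$, so (WZ) claims $G_t\ge\frac1{162}$. Benign and malicious users select the middle region with respective probabilities

$$\frac19+\frac49\cdot\frac8{17}=\frac13-\frac2{153},\qquad \frac19+\frac29\Big(\frac23+\frac25\Big)=\frac13+\frac2{135}.$$

Hence $G_t=\frac1{153}-\frac1{135}<0$.

Since $C=0$, no choice of coefficient for the covariance can repair this example. The failure also occurs with large batches and with few malicious users.

**Proposition 4.2.** *Fix any $K\ge2$ and any constant malicious fraction $\phi\in(0,1)$.*

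1. *Each inequality in (WZ) fails for some bounded rewards. The covariance $C$ can be chosen negative, zero or positive.*
2. *There is a purely synthetic loop with uniformly bounded rewards in which $C>0$ at every round, yet $\mathbb E_{p_t}[e^r]$ decreases strictly to $\min e^r$.*

In a finite batch, a candidate's chance of selection is a concave function of its weight. An adversary can therefore penalize good outputs by spreading out their weights, even while giving them a higher average weight. This is the selection against variance studied by Gillespie (1974).

### 4.2 Optimality of the correction

**Proposition 4.3.** *Let Assumption 3.1 hold.*

1. *Fix $p_t$ and the rewards. If $C<0$, there is $K_0$ such that (WZ) holds for all $K\ge K_0$ and all $\phi_t$. If $C>0$, then (WZ) fails for every $K\ge2$ once $\phi_t$ is close enough to $1$.*
2. *Fix $K\ge2$, a density $p$ and the rewards. Then (WZ) holds for all $\phi_t$ and all $p_t$ with the same null sets as $p$ if and only if the rewards are oppositely ordered under $p$.*
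3. *Fix $K\ge2$ and $\phi_t$. Neither inequality in (3) remains valid if $R_t$ is replaced by $\theta R_t$ with a constant $\theta<1$.*

## 5. Discussion

**Comparison with the earlier argument.** Wei and Zhang (2025, Appendix B.3) write the new expected reward as a $K$-fold integral, regroup the integrand into sums over pairs of candidates, and estimate the pair terms. Their exact formula is correct and is equivalent to Eq. (4) below. Working with batch means gives that formula in one line, with no expansion over pairs. It also identifies the factor $(K-1)/K$ as the usual bias of a sample covariance.

Their error is in the estimate of the integral they call $B$. Its random denominator is replaced by an extreme value, chosen according to the sign of the *mean* of the numerator. That step needs the sign of the numerator itself. The estimate for negative covariance is then also applied to positive covariance. Eq. (6) below is the valid replacement.

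**Limitations.** We retain the assumptions of bounded rewards and exact retraining. The threshold $K_0$ in Proposition 4.3 depends on the model and the rewards, and Proposition 4.2 shows that it must. The adversary in Proposition 4.2(2) changes its reward between rounds, as the model permits. Our counterexamples do not bear on the experimental findings of Wei and Zhang.

## 6. Conclusion

A curator changes the expected reward by the expectation of a batch covariance divided by a batch mean. Bounding that mean gives a short proof of the variance and covariance bounds, together with the term missing from the published statement.

# Appendix

## A. Related work

### A.1 Curated self-consuming loops

Ferbach et al. (2024) introduced the curated loop and proved its variance bound and convergence in the benign case. The density formula used in Appendix B.4 is theirs, as is the idea of summing variances used in Appendix B.2. The adversarial model and the form of $L_t$ and $U_t$ are due to Wei and Zhang (2025).

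Later work treats heterogeneous curators (Zhao et al., 2025), mixtures of rewards (Falahati et al., 2026), interacting models (Zhang et al., 2026) and evolving preferences (Wei et al., 2026). We know of no earlier correction of (WZ), and of no argument for it other than the original one.

### A.2 Selection and covariance

The selection identity is due to Price (1970). Its case $g=f$ is the elementary form of Fisher's fundamental theorem of natural selection. Averaging the identity over random fitnesses is established practice in population genetics (Grafen, 2000; Rice, 2008), and the mechanism behind our counterexamples goes back to Gillespie (1974). What this paper adds is the application of these ideas to the candidate batch, the corrected bounds, and the analysis of when (WZ) holds.

## B. Proofs

### B.1 Proof of Theorem 3.2

Given the batch, a user with weights $g$ selects a candidate whose expected $f$-value is $\overline{fg}/\bar g=\bar f+\hat C(f,g)/\bar g$. Since $\mathbb E[\bar f]=\mathbb E_{p_t}[f]$,

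$$G_t=(1-\phi_t)\,\mathbb E\bigg[\frac{\hat C(f,f)}{\bar f}\bigg]+\phi_t\,\mathbb E\bigg[\frac{\hat C(f,w)}{\bar w}\bigg]. \tag{4}$$

The candidates are independent, so

$$\mathbb E[\hat C(f,g)]=\operatorname{Cov}_{p_t}[f,g]-\operatorname{Cov}[\bar f,\bar g]=c\operatorname{Cov}_{p_t}[f,g]. \tag{5}$$

As $\hat C(f,f)\ge0$, the first expectation in (4) lies between $cV/f_{\max}$ and $cV/f_{\min}$. For the second, put $z=\hat C(f,w)$ and $\delta=1/w_{\min}-1/w_{\max}$. The ratio $z/\bar w$ lies between the smaller and the larger of $z/w_{\min}$ and $z/w_{\max}$, that is,

$$\frac z{w_{\min}}-\delta z_+\;\le\;\frac z{\bar w}\;\le\;\frac z{w_{\max}}+\delta z_+. \tag{6}$$

Taking expectations proves (3). ∎

The three supplementary statements evaluate or bound $\mathbb E[z_+]$.

1. For oppositely ordered rewards, $z\le0$ almost surely. This is Chebyshev's sum inequality, and we recall its proof. If $f$ is constant on the batch, then $z=0$. Otherwise let $u=\max\{w(x_k):f(x_k)>\bar f\}$. Every term of $z=\frac1K\sum_k(f(x_k)-\bar f)(w(x_k)-u)$ is then nonpositive.
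2. For similarly ordered rewards, the same argument applied to $-w$ gives $z\ge0$. Thus $\mathbb E[z_+]=cC$, and substituting this into (3) interchanges the two denominators.
3. We have $z_+=(z+|z|)/2$. By two applications of Cauchy–Schwarz and (5),
$$\mathbb E|z|\le\mathbb E\sqrt{\hat C(f,f)\,\hat C(w,w)}\le c\sqrt{V\operatorname{Var}_{p_t}[w]}.\qquad∎$$

### B.2 Proof of Corollary 3.3

Let $m_t=\mathbb E_{p_t}[f]$, and let $M$ be the essential supremum of $f$ under $p_0$. The curated sample is one of the candidates, so $f\le M$ almost surely at every round. Theorem 3.2(2) and $C\ge0$ give

$$m_{t+1}-m_t\ge(1-\phi_t)\,c\operatorname{Var}_{p_t}[f]/M. \tag{7}$$

Hence $m_t$ is nondecreasing, with a limit $m\le M$.

Suppose $m<M$. Choose $s\in(m,M)$ and let $A=\{f\ge s\}$. The indicator $\mathbf 1_A$ is similarly ordered with both $f$ and $w$, so its batch covariances with them are nonnegative. The selection identity applied to $\mathbf 1_A$ gives $\mathbb P_{t+1}(A)\ge\mathbb P_t(A)$. Therefore

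$$\operatorname{Var}_{p_t}[f]\ge\mathbb P_0(A)(s-m)^2>0\quad\text{for all }t.$$

Summing (7) gives $m_t\to\infty$, a contradiction. ∎

### B.3 Proof of Corollary 3.4

With $m_t=\mathbb E_{p_t}[f]$, Eq. (2) gives $m_{t+1}-m_0=\beta(m_t-m_0+G_t)$. Hence $m_{t+1}-m_0=\sum_{i=0}^t\beta^{t+1-i}G_i$. Apply (3) to each term. ∎

### B.4 Proof of Proposition 4.2

**Construction.** Let $p_t$ be a positive density on $[0,1]$. Put $A=[0,\frac12]$, $q=\mathbb P_t(A)$ and $v=q(1-q)$. Take real numbers $\varepsilon,\eta$ with

$$|\eta|<|\varepsilon|=\frac{\phi}{108K}.$$

Let $f=1+\varepsilon\mathbf 1_A$. Split $A$ into two sets of equal $p_t$-mass, and let $w=1$ on one and $w=3$ on the other. Let $w=2-\eta$ outside $A$. Then $V=\varepsilon^2v$ and $C=\varepsilon\eta v$. Since $f_{\min}\ge\frac12$ and $w_{\min}=1$,

$$L_t>-\varepsilon^2v,\qquad U_t<3\varepsilon^2v. \tag{8}$$

**The malicious choice.** By symmetry among the candidates, a malicious user's choice has density $p_t(x)\,h(w(x))$, where

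$$h(u)=\mathbb E\Big[\frac{Ku}{u+S}\Big],\qquad S=\sum_{k=2}^K w(x_k).$$

This density gives $A$ the mass $q\,\frac{h(1)+h(3)}2$ and its complement the mass $(1-q)\,h(2-\eta)$. The two masses sum to one, so the mass of $A$ equals $q-vD$, where

$$D=h(2-\eta)-\frac{h(1)+h(3)}2=\mathbb E\bigg[\frac{KS}{S+2}\bigg(\frac1{(S+1)(S+3)}-\frac{\eta}{S+2-\eta}\bigg)\bigg].$$

Using $S\ge1$, $S+3\le3K$ and $|\eta|\le\frac1{6K}$, we get

$$D\ge\mathbb E\bigg[\frac S{S+1}\cdot\frac K{S+2}\cdot\Big(\frac1{S+3}-|\eta|\Big)\bigg]\ge\frac12\cdot\frac13\cdot\frac1{6K}.$$

Thus $\phi D\ge3|\varepsilon|$.

**Part 1.** Malicious users contribute $-\phi\varepsilon vD$ to $G_t$. By (4) and (5), benign users contribute between $0$ and $2\varepsilon^2v$. Together with (8), this gives

$$G_t\le-\varepsilon^2v<L_t\quad\text{if }\varepsilon>0,\qquad G_t\ge3\varepsilon^2v>U_t\quad\text{if }\varepsilon<0.$$

In either case, the choice of $\eta$ makes $C$ negative, zero or positive.

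**Part 2.** Start from the uniform density and take $\varepsilon>0$ and $\eta=\varepsilon/2$. Split $A$ afresh at each round. The densities stay positive, so $C>0$ throughout. With $q_t=\mathbb P_t(A)$, we have $\mathbb E_{p_t}[f]=1+\varepsilon q_t$, and the bound on $G_t$ reads

$$q_{t+1}\le q_t-\varepsilon q_t(1-q_t).$$

Since $q_0=\frac12$, induction gives $q_{t+1}\le(1-\varepsilon/2)\,q_t$. The expected reward therefore decreases strictly to $1=\min f$. ∎

### B.5 Proof of Proposition 4.3

**Part 1.** If $C\ne0$, then $w$ is not almost surely constant, so $w_{\min}<\mathbb E_{p_t}[w]<w_{\max}$.

Let $C<0$. By the law of large numbers and bounded convergence, the second expectation in (4) tends to $C/\mathbb E_{p_t}[w]$ as $K\to\infty$. This limit lies strictly between $C/w_{\min}$ and $C/w_{\max}$, and $c\to1$. For large $K$, the expectation therefore lies between $cC/w_{\min}$ and $cC/w_{\max}$. With the bounds on the first expectation from Appendix B.1, this gives (WZ) for every $\phi_t$.

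Let $C>0$. Then

$$U_t-L_t=c\bigg[(1-\phi_t)V\Big(\frac1{f_{\min}}-\frac1{f_{\max}}\Big)-\phi_tC\Big(\frac1{w_{\min}}-\frac1{w_{\max}}\Big)\bigg]$$

is negative for $\phi_t$ near $1$, so (WZ) cannot hold.

**Part 2.** Opposite ordering depends only on the null sets of the density, so sufficiency is Theorem 3.2(1).

Suppose the rewards are not oppositely ordered. Then the pairs $(x,y)$ with $f(x)>f(y)$ and $w(x)>w(y)$ have positive $p\otimes p$-measure. This set of pairs is the union, over rational $s$ and $u$, of the products

$$\{f>s,\ w>u\}\times\{f<s,\ w<u\}.$$

For some $s,u$, both factors therefore have positive $p$-mass. Mix the two corresponding conditional densities to obtain a density $p'$ with $\mathbb E_{p'}[f]=s$. Then

$$\operatorname{Cov}_{p'}[f,w]=\mathbb E_{p'}[(f-s)(w-u)]>0.$$

For small $\tau>0$, the density $(1-\tau)p'+\tau p$ still has positive covariance, and it has the same null sets as $p$. By part 1, (WZ) fails for this density when $\phi_t$ is near $1$.

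**Part 3.** Take $w=f$, with extreme values $0<a<b$. Then $G_t=\mathbb E[\hat C(f,f)/\bar f]$ and

$$L_t-R_t=\frac{cV}b,\qquad U_t+R_t=\frac{cV}a,\qquad R_t=\phi_t\,cV\Big(\frac1a-\frac1b\Big).$$

Let $f=a$ with probability $\tau^3$, and otherwise let $f$ equal $b$ or $b-\tau$ with equal probabilities. As $\tau\to0$, we have $V=\tau^2/4+O(\tau^3)$, so $R_t$ has order $\tau^2$. Outside an event of probability at most $K\tau^3$, the batch satisfies $\bar f=b+O(\tau)$. By (5),

$$G_t=\frac{cV}{b}+O(\tau^3)=L_t-R_t+o(R_t).$$

Hence $G_t<L_t-\theta R_t$ for small $\tau$.

For the upper bound, let $f=b$ with probability $\tau^3$, and otherwise let $f$ equal $a$ or $a+\tau$ with equal probabilities. The same estimate gives $G_t=U_t+R_t+o(R_t)$, which exceeds $U_t+\theta R_t$ for small $\tau$. ∎
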